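# An Elementary Convergence Proof for Stochastic Parallel Rollout and Policy Switching

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Chang's theorem that parallel rollout, driven by simulated value estimates, asymptotically improves on every policy in a given set. The proof uses one second-moment estimate, one inequality for cubes, and the finiteness of the policy space. It needs no convergence theorem for stochastic approximations or martingales, and it shows that the improvement becomes exact after finitely many iterations. The method also covers TD(λ) evaluation and policy switching.

## 1. INTRODUCTION

A discounted Markov decision process (see [11]) consists of finite sets $X$ of states and $A$ of actions, costs $C(x,a)$, transition probabilities $P^a_{xy}$, and a discount factor $\gamma\in(0,1)$. The stationary policies $\pi:X\to A$ form a finite set $\Pi$, and each has a value

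$$V^\pi(x)=E\Big[\sum_{k\ge0}\gamma^kC(x_k,\pi(x_k))\,\Big|\,x_0=x\Big].$$

Fix a nonempty set $\Delta\subseteq\Pi$ of heuristics and put

$$J=\min_{\pi\in\Delta}V^\pi,$$

where minima and inequalities of functions are taken state by state. *Parallel rollout* acts greedily with respect to $J$, and *policy switching* follows at each state a heuristic that attains $J$ there. Chang, Givan and Chong [6] showed that both have value at most $J$.

Chang [5] replaced each $V^\pi$ by an iteratively updated simulation estimate. His main result, Theorem 1 of [5], says that parallel rollout with Monte Carlo estimates keeps this guarantee in the limit. Following Tsitsiklis [14], he derives a recursion for the Bellman residuals, applies stochastic approximation theory [4, Chapter 4], and converts residual bounds into value bounds.

The shortest proof that we know how to assemble from the literature applies the Robbins–Monro convergence theorem directly to the estimates and then uses a perturbation bound like [2, Theorem 1]. That route leaves the probabilistic work inside the quoted theorem, which is normally derived from martingale or supermartingale convergence [4] [12]. The recent exposition [3] also relies on martingale convergence, and the elementary analysis of Q-learning in [10] takes the Robbins–Monro theorem as its one external input.

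The proof below removes both ingredients. A second-moment estimate shows that the *cube* of the absolute error can increase by only a finite total amount, which forces the error to zero. We then pass to the limit along the iterations at which one fixed policy is chosen, so no error has to be propagated. Beyond conditioning, the only probabilistic fact used is that a nonnegative series with finite expectation converges almost surely.

The underlying devices have precedents. Lemma 2.1 is a one-sided discrete version of Tao's alternative to Barbălat's lemma [13], from which we borrow the use of the cube (see also [7]). A related sequence lemma, for increments bounded by a multiple of the stepsize, appears in [1], and lemmas of that kind are applied to stochastic optimization in [8] [9]. The final monotonicity argument is that of [6]. Using the finiteness of $\Pi$ to reach an exact conclusion is familiar from value iteration. Our contribution is to combine these into a self-contained proof that needs only bounded noise variance.

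## 2. STOCHASTIC ITERATIVE COMPUTATION

For $\pi\in\Pi$ and $\Phi:X\to\mathbb R$, write

$$T_\pi(\Phi)(x)=C(x,\pi(x))+\gamma\sum_{y\in X}P^{\pi(x)}_{xy}\Phi(y).$$

This operator is monotone and continuous. Its iterate $T_\pi^n(\Phi)$ is the expected discounted cost of $n$ steps with terminal cost $\Phi$. Hence $T_\pi^n(\Phi)\to V^\pi$ and $T_\pi(V^\pi)=V^\pi$.

All the algorithms below maintain estimates $V_t^\pi$, $\pi\in\Delta$, starting from arbitrary fixed functions $V_0^\pi$. We put $J_t=\min_{\pi\in\Delta}V_t^\pi$ and let $\mathcal F_t$ be the history before the simulations of iteration $t$. The stepsizes $\alpha_t\ge0$ are deterministic and satisfy

$$\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty.\tag{1}$$

### 2.1 Parallel Rollout

The policy $\mu_t^{\rm pr}$ is greedy for $J_t$, with ties broken arbitrarily:

$$T_{\mu_t^{\rm pr}}(J_t)\le T_\pi(J_t)\quad\text{for all }\pi\in\Pi.\tag{2}$$

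*Monte Carlo policy evaluation.* Simulating $\pi$ from $x$ returns a cost $V^\pi(x)+w_t^\pi(x)$, and the update is

$$V_{t+1}^\pi(x)=(1-\alpha_t)V_t^\pi(x)+\alpha_t\big(V^\pi(x)+w_t^\pi(x)\big).\tag{3}$$

As in [5], the noise is $\mathcal F_{t+1}$-measurable and, for some constant $\sigma\ge0$,

$$E[w_t^\pi(x)\mid\mathcal F_t]=0,\qquad E[w_t^\pi(x)^2\mid\mathcal F_t]\le\sigma^2.\tag{4}$$

We do not assume that it is bounded or independent.

**Theorem 1.** Under (1)–(4), almost surely $V^{\mu_t^{\rm pr}}\le J$ for all sufficiently large $t$. In particular, almost surely

$$\limsup_{t\to\infty}V^{\mu_t^{\rm pr}}(x)\le\min_{\pi\in\Delta}V^\pi(x),\qquad x\in X.\tag{5}$$

Assertion (5) is Theorem 1 of [5]. It is printed there with "lim", but the proof there bounds the upper limit, and an example below shows that the limit need not exist.

We need one fact about real sequences.

**Lemma 2.1.** Let $\alpha_t,b_t,u_t\ge0$ satisfy $\sum_t\alpha_t=\infty$, $u_{t+1}\le u_t+b_t$, and

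$$\sum_t\big(\alpha_tu_t^2+b_tu_t^2+b_t^2\big)<\infty.\tag{6}$$

Then $u_t\to0$.

**Proof:** Since $ub^2\le bu^2+b^3$ for $u,b\ge0$,

$$u_{t+1}^3\le(u_t+b_t)^3\le u_t^3+6b_tu_t^2+4b_t^3.$$

Thus, for every $m$,

$$\limsup_{n\to\infty}u_n^3\le u_m^3+\sum_{t\ge m}\big(6b_tu_t^2+4b_t^3\big).$$

By (6), the sum is the tail of a convergent series. Also $\liminf_m u_m=0$, because $\sum\alpha_tu_t^2<\infty=\sum\alpha_t$. So the right side can be made arbitrarily small. ∎

**Proof of Theorem 1:** *Step 1: the estimates converge.* Fix $\pi\in\Delta$ and $x\in X$, and write $e_t=V_t^\pi(x)-V^\pi(x)$ and $w_t=w_t^\pi(x)$. Then

$$e_{t+1}=(1-\alpha_t)e_t+\alpha_tw_t.$$

Each $e_t$ is square integrable and $\alpha_t\to0$, so after discarding finitely many iterations we may assume $\alpha_t\le1$. Squaring and using (4) gives

$$E[e_{t+1}^2]\le(1-\alpha_t)E[e_t^2]+\sigma^2\alpha_t^2,\tag{7}$$

which telescopes to $\sum\alpha_tE[e_t^2]\le E[e_0^2]+\sigma^2\sum\alpha_t^2<\infty$.

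Take $u_t=|e_t|$ and $b_t=\alpha_t|w_t|$, so that $u_{t+1}\le u_t+b_t$. Since $E[\,|w_t|\mid\mathcal F_t]\le\sigma$, the series (6) has expectation at most

$$(1+\sigma)\sum_t\alpha_tE[e_t^2]+\sigma^2\sum_t\alpha_t^2<\infty.$$

It therefore converges almost surely, and Lemma 2.1 gives $e_t\to0$.

*Step 2: every recurring policy improves on $\Delta$.* Fix an outcome on which $V_t^\pi\to V^\pi$ for all $\pi\in\Delta$, and hence $J_t\to J$. Suppose that $\mu_t^{\rm pr}=\mu$ for infinitely many $t$. For these $t$ and every $\pi\in\Delta$,

$$T_\mu(J_t)\le T_\pi(J_t)\le T_\pi(V_t^\pi).$$

In the limit, $T_\mu(J)\le V^\pi$. Minimizing over $\pi$ gives $T_\mu(J)\le J$, so by monotonicity

$$V^\mu=\lim_{n\to\infty}T_\mu^n(J)\le J.$$

Since $\Pi$ is finite, from some iteration on every $\mu_t^{\rm pr}$ is a policy that occurs infinitely often. ∎

The proof of the main theorem is now complete. The rest of the paper explains the upper limit in (5) and treats the companion results of [5].

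*Example.* Take states $s,y,z_+,z_-,o$ and actions $0,1$. From $s$, action $0$ leads to $o$ and action $1$ to $y$. Under either action, $y$ leads to $z_+$ or $z_-$ with equal probability, and $z_+,z_-,o$ lead to $o$. The only nonzero costs are $C(z_\pm,\cdot)=\pm1$ and $C(y,1)=-1$. Let $\Delta$ contain only the policy $\pi\equiv0$, and let $\alpha_t=1/(t+1)$.

For $t\ge1$ we have $J_t(o)=0$ and $J_t(y)=\gamma S_t/t$, where $S_t$ is a simple symmetric random walk. The greedy action at $y$ is always $1$. Hence $V^{\mu_t^{\rm pr}}(s)$ equals $0$ when $S_t>0$ and $-\gamma$ when $S_t<0$. Almost surely both cases occur infinitely often, so the values have no limit, however ties are broken.

The finite-time bound [5, Corollary 2.1] is deterministic and plays no part in our convergence proofs. For completeness we include it, with essentially Chang's argument.

**Proposition 2.1.** Let $\epsilon_t=\max_{\pi\in\Delta,\,x\in X}|T_\pi(V_t^\pi)(x)-V_t^\pi(x)|$. Then $V^{\mu_t^{\rm pr}}\le J+2\epsilon_t/(1-\gamma)$ for every $t$.

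**Proof:** Put $\mu=\mu_t^{\rm pr}$ and $c=\epsilon_t/(1-\gamma)$. For $\pi\in\Delta$ attaining $J_t(x)$,

$$T_\mu(J_t)(x)\le T_\pi(V_t^\pi)(x)\le J_t(x)+\epsilon_t.\tag{8}$$

Thus $T_\mu(J_t+c)\le J_t+c$. Also $T_\pi(V_t^\pi-c)\ge V_t^\pi-c$ for all $\pi\in\Delta$. Iterating these inequalities gives $V^\mu\le J_t+c$ and $J\ge J_t-c$. ∎

*TD(λ)-based policy evaluation.* Let $\lambda\in[0,1)$. From a fresh path $x_0=x,x_1,\dots$ of $\pi$, the TD(λ) method of [5] [14] computes

$$\begin{aligned}V_{t+1}^\pi(x)&=(1-\alpha_t)V_t^\pi(x)+\alpha_tG_t^\pi(x),\\ G_t^\pi(x)&=\sum_{k\ge0}(\gamma\lambda)^k\big[C(x_k,\pi(x_k))+\gamma(1-\lambda)V_t^\pi(x_{k+1})\big].\end{aligned}\tag{9}$$

Here $G_t^\pi(x)-V_t^\pi(x)$ is the usual weighted sum of temporal differences. We have

$$E[G_t^\pi\mid\mathcal F_t]=(1-\lambda)\sum_{k\ge0}\lambda^kT_\pi^{k+1}(V_t^\pi),\tag{10}$$

so (9) is update (11) of [5] with its noise written out.

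**Theorem 2.** Under (1), (2) and (9), almost surely $V^{\mu_t^{\rm pr}}\le J$ for all sufficiently large $t$.

**Proof:** Only Step 1 changes. Fix $\pi\in\Delta$ and put $e_t=V_t^\pi-V^\pi$. Each $V_t^\pi$ has a deterministic bound. After discarding finitely many iterations, we may therefore assume $\alpha_t\le1$ and $|V_0^\pi|\le B$ for a constant $B\ge\max|C|/(1-\gamma)$. If $|V_t^\pi|\le B$, then

$$|G_t^\pi|\le\frac{(1-\gamma)B+\gamma(1-\lambda)B}{1-\gamma\lambda}=B.$$

By induction $|V_t^\pi|\le B$ for all $t$, and so $|e_{t+1}-e_t|\le b_t:=2B\alpha_t$.

Let $P_\pi$ be the transition matrix of $\pi$. By (10),

$$E[e_{t+1}-e_t\mid\mathcal F_t]=\alpha_t(Qe_t-e_t),\qquad Q=(1-\lambda)\sum_{k\ge0}\lambda^k(\gamma P_\pi)^{k+1}.$$

The matrix $Q$ is nonnegative with row sums at most $\gamma$. Put $m_t(x)=E[e_t(x)^2]$. Squaring and using $2e_t(x)e_t(y)\le e_t(x)^2+e_t(y)^2$ gives

$$m_{t+1}(x)\le m_t(x)-2\alpha_tm_t(x)+\alpha_t\sum_yQ_{xy}\big(m_t(x)+m_t(y)\big)+b_t^2.$$

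Let $K_n=\max_x\sum_{t<n}\alpha_tm_t(x)$. Summing over $t<n$ at a maximizing state yields

$$2(1-\gamma)K_n\le4B^2+\sum_{t\ge0}b_t^2<\infty.$$

Hence $\sum_t\alpha_te_t(x)^2<\infty$ almost surely for each $x$. Since $b_t=2B\alpha_t$, Lemma 2.1 applies to $u_t=|e_t(x)|$ and gives $e_t\to0$. ∎

### 2.2 Policy Switching

At each state $x$, the policy $\mu_t^{\rm ps}$ selects some $\pi\in\Delta$ with $V_t^\pi(x)=J_t(x)$ and takes the action $\pi(x)$.

**Theorem 3.** Under (1), with either the Monte Carlo update (3)–(4) or the TD(λ) update (9), almost surely $V^{\mu_t^{\rm ps}}\le J$ for all sufficiently large $t$.

**Proof:** We have shown that the estimates converge almost surely. Fix such an outcome, a policy $\mu$ that equals $\mu_t^{\rm ps}$ infinitely often, and a state $x$. Some $\pi\in\Delta$ is selected at $x$ in infinitely many of these iterations. Then $\mu(x)=\pi(x)$ and, in the limit, $V^\pi(x)=J(x)$. Therefore

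$$T_\mu(J)(x)=T_\pi(J)(x)\le T_\pi(V^\pi)(x)=J(x).$$

Thus $T_\mu(J)\le J$, and we finish as in Step 2. ∎

Proposition 2.1 also holds for $\mu_t^{\rm ps}$, because (8) holds for the heuristic selected at $x$. For $\gamma\ge1/3$ this implies [5, Corollary 2.2], whose constant is $(1+\gamma)/(1-\gamma)^2$. For $\gamma<1/3$ that constant must be raised to $2/(1-\gamma)$. To see this, take one state, two actions with costs $0$ and $2$, $\Delta=\Pi$, and both initial estimates equal to $1/(1-\gamma)$. Then $\epsilon_0=1$, and switching may choose the costly action and lose $2/(1-\gamma)$.

## 3. CONCLUDING REMARKS

The argument is short because the simulated policies never change. In optimistic policy iteration [14], the greedy policy feeds back into the simulation, and Bellman residuals serve to control that feedback. Here each estimate has a fixed target, so evaluation and improvement can be treated separately.

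The proof also covers the Monte Carlo variant in [5] that updates a single state, drawn uniformly and independently at each iteration. Set $w_t=0$ when $x$ is not drawn. The factor $1-\alpha_t$ in (7) becomes $1-\alpha_t/|X|$, so $\sum\alpha_tE[e_t^2]$ is still finite, and the rest is unchanged.

The iteration from which the improvement is exact is random, and we give no bound on it. Proposition 2.1 limits the loss before that time.

## REFERENCES

[1] Ya. I. Alber, A. N. Iusem, and M. V. Solodov, "On the projected subgradient method for nonsmooth convex optimization in a Hilbert space," *Mathematical Programming*, vol. 81, 1998, pp. 23–35.

[2] A. Barreto, W. Dabney, R. Munos, J. J. Hunt, T. Schaul, H. van Hasselt, and D. Silver, "Successor features for transfer in reinforcement learning," *Advances in Neural Information Processing Systems*, 2017; arXiv:1606.05312.

[3] D. Belomestny et al., "Mathematical methods of reinforcement learning," arXiv:2607.06935, 2026.

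[4] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[5] H. S. Chang, "Stochastic iterative approximation for parallel rollout and policy switching," *Proc. 17th IFAC World Congress*, Seoul, 2008.

[6] H. S. Chang, R. Givan, and E. K. P. Chong, "Parallel rollout for on-line solution of partially observable Markov decision processes," *Discrete Event Dynamic Systems*, vol. 14, no. 3, 2004, pp. 309–341.

[7] B. Farkas and S.-A. Wegner, "Variations on Barbălat's lemma," *American Mathematical Monthly*, vol. 123, 2016; arXiv:1411.1611.

[8] J. Mairal, "Stochastic majorization-minimization algorithms for large-scale optimization," *Advances in Neural Information Processing Systems*, 2013.

[9] F. Orabona, "Almost sure convergence of SGD on smooth non-convex functions," blog post, parameterfree.com, 2020.

[10] M. T. Regehr and A. Ayoub, "An elementary proof that Q-learning converges almost surely," arXiv:2108.02827, 2021.

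[11] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[12] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971, pp. 233–257.

[13] G. Tao, "A simple alternative to the Barbălat lemma," *IEEE Trans. on Automatic Control*, vol. 42, no. 5, 1997, p. 698.

[14] J. N. Tsitsiklis, "On the convergence of optimistic policy iteration," *J. of Machine Learning Research*, vol. 3, 2002, pp. 59–72.
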